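\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of the Efficiency Bound for\\ Policy Adaptation Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy intended for a target domain must often be evaluated with outcomes collected in a source domain. The main theorem of \citet{liu} gives the efficient influence function and the semiparametric efficiency bound for the reward of such a policy. We prove it without differentiating any nuisance function. The idea is to take the weights of the doubly robust score from one distribution and its outcome regressions from another. Conditioning on the covariates then gives an exact formula for the difference of the two rewards, from which the influence function can be read off. The proof needs no likelihood factorization, tangent space decomposition or second-order remainder. It assumes neither bounded outcomes nor uniform overlap, and it also covers randomized policies and the reward in the entire domain.
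\end{abstract}

\section{Introduction}
Outcomes are usually more expensive to collect than covariates. A hospital, for instance, may know the characteristics of its patients and yet have to judge a treatment rule from a trial run elsewhere. When the two populations differ only in their covariate distributions, the reward of the rule can still be estimated. The semiparametric efficiency bound says how accurately this can be done.

Theorem 1 of \citet{liu} states this bound and the efficient influence function, and their estimator and policy learning method are built on it. Results of this kind are normally proved by differentiation. One perturbs the distribution, differentiates the outcome regression, passes the derivative through an integral, and rearranges the result into a covariance with the score.

Our aim is to remove that calculation. For two distributions $P$ and $Q$, we exhibit one statistic whose mean is zero under $P$ and is proportional to the difference of the rewards under $Q$. The difference quotient of the reward is therefore a covariance with the score \emph{before} any limit is taken. It remains only to note that a small perturbation changes the weights by a small factor.

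This article makes three contributions: (1) we give a short, self-contained proof of Theorem 1 of \citet{liu}, which also proves their Theorem 4 for the entire domain; (2) we show that the same identity handles general submodels that are differentiable in quadratic mean; (3) for completeness, we include the standard proof that their estimator attains the bound, with the necessary regularity conditions made explicit. The formulas and the double robustness property are known. What we offer is the proof.

\section{Problem Formulation}

\subsection{Notation and Setup}
An individual has covariates $X$, a treatment $A\in\{0,1\}$, integrable potential outcomes $Y(0),Y(1)$, and outcome $Y=Y(A)$. The indicator $G$ is $1$ in the source domain and $0$ in the target domain, and we put $T=1-G$. Treatments and outcomes are recorded only in the source domain, so one observation is $O=(X,G,GA,GY)$. Its law is denoted by $P$. For $a=0,1$, let
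\begin{gather*}
q=P(G=1),\qquad s(X)=P(G=1\mid X),\qquad e_a(X)=P(A=a\mid X,G=1),\\
p_a(X)=s(X)e_a(X)=P(G=1,A=a\mid X),\qquad \mu_a(X)=\E[Y\mid X,A=a,G=1].
\end{gather*}
We often omit the argument $X$. Under another law $Q$ we write $\E_Q$, $p_a^Q$, $\mu_a^Q$, and so on. Functions of $X$ are taken in fixed, everywhere finite versions.

A policy is a measurable function $\pi(X)\in[0,1]$, the probability of assigning treatment. \citet{liu} consider the values $0$ and $1$. We write $\pi_1=\pi$ and $\pi_0=1-\pi$, and $f_\pi=\pi_0f_0+\pi_1f_1$ for any pair of functions $f_0,f_1$.

\subsection{Formulation}
The rewards of $\pi$ in the target domain and in the entire domain are
\[
R(\pi)=\E[\pi_0Y(0)+\pi_1Y(1)\mid T=1],\qquad V(\pi)=\E[\pi_0Y(0)+\pi_1Y(1)].
\]
The policy is fixed throughout. Section~\ref{sec:id} shows that $R(\pi)$ is a function $R_P$ of the observed law.

We use the usual notions of efficiency \citep{newey,vdv}. For a bounded function $h(O)$ with mean zero, the \emph{tilt}
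\[
dP_t=(1+th)\,dP,\qquad |t|\,\|h\|_\infty<1,
\]
is a submodel with score $h$ and Fisher information $\E[h^2]$ at $t=0$. An index $t$ stands for $P_t$. A \emph{gradient} is a mean-zero function $\varphi(O)$ such that
\begin{equation}\label{eq:grad}
\frac{d}{dt}R_t\Big|_{t=0}=\E[\varphi h]\qquad\text{for every score }h.
\end{equation}
The \emph{efficient influence function} is the gradient of least variance. The \emph{efficiency bound} is the supremum, over $h\ne0$, of the Cram\'er--Rao bounds $(dR_t/dt|_{t=0})^2/\E[h^2]$.

The scores of tilts are dense among all square-integrable mean-zero functions, so they generate the largest possible tangent space. Some authors require \eqref{eq:grad} along other regular submodels as well. Proposition~\ref{prop:qmd} gives the theorem in that form.

\section{Identifiability and the Observed-Data Model}\label{sec:id}
The assumptions are those of \citet{liu}.

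\begin{assumption}[Unconfoundedness and Overlap]\label{as1}
(i) $(Y(0),Y(1))\indep A\mid X,G=1$; (ii) $0<e_1(X)<1$ almost surely.
\end{assumption}

\begin{assumption}[Transportability]\label{as2}
(i) $(Y(0),Y(1))\indep G\mid X$; (ii) $0<s(X)<1$ almost surely.
\end{assumption}

Here ``almost surely'' refers to the pooled law of $X$, since the reward is not identified if target covariates can fall where $s=0$. Let $\M$ be the set of laws of $O$ that can arise under these assumptions, and let $K_a(\cdot\mid X)$ be the law of $Y$ given $X$, $A=a$ and $G=1$. By the two independence conditions, $K_a(\cdot\mid X)$ is also the law of $Y(a)$ given $(X,G)$. Hence
\begin{equation}\label{eq:id}
R(\pi)=R_P:=\E[T\mu_\pi]/\E[T].
\end{equation}

Every law in $\M$ satisfies
\begin{equation}\label{eq:model}
0<s,e_1<1\ \text{ a.s.},\qquad \E\int|y|\,K_a(dy\mid X)<\infty\quad(a=0,1).
\end{equation}
Conversely, every law of $O$ satisfying \eqref{eq:model} is in $\M$. To see this, draw $(X,G,GA)$ from it, set $A=0$ if $G=0$, and then draw $(Y(0),Y(1))$ from $K_0(\cdot\mid X)\otimes K_1(\cdot\mid X)$.

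For a tilt, Bayes' formula reads $\E_t[Z\mid\F]=\E[Z(1+th)\mid\F]/\E[1+th\mid\F]$. Thus, for every $Z\ge0$ and every $\sigma$-field $\F$,
\begin{equation}\label{eq:sandwich}
\kappa_t^{-1}\,\E[Z\mid\F]\le\E_t[Z\mid\F]\le\kappa_t\,\E[Z\mid\F],
\qquad \kappa_t=\frac{1+|t|\,\|h\|_\infty}{1-|t|\,\|h\|_\infty}.
\end{equation}
In particular, tilting preserves \eqref{eq:model}. This proves our first lemma.

\begin{lemma}\label{lem:tilt}
Every tilt of a law in $\M$ belongs to $\M$.
\end{lemma}

Lemma~\ref{lem:tilt} shows that the causal assumptions exclude none of the directions $h$ in \eqref{eq:grad}.

\section{Policy Evaluation Under Covariate Shift}
We first compare the rewards under two laws and deduce the efficiency bound. We then turn to estimation and to the entire domain.

\subsection{Efficiency Bound of the Reward $R(\pi)$}
Let $P,Q\in\M$. Define
\begin{equation}\label{eq:psi}
w_a^Q=\pi_a\,\frac{\E_Q[T\mid X]}{p_a^Q},\qquad
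\psi_Q=G\,w_A^Q\,(Y-\mu_A)+T\,(\mu_\pi-R_P).
\end{equation}
In $\psi_Q$ the weights come from $Q$, while the regressions and the reward come from $P$. Now condition on $X$. Under $P$ the residual has mean zero, whatever the weights are. Under $Q$ the weights cancel the regressions, whatever those are:
\begin{align*}
\E[\psi_Q\mid X]&=\E[T\mid X]\,(\mu_\pi-R_P),\\
\E_Q[\psi_Q\mid X]&=\sum_a p_a^Qw_a^Q(\mu_a^Q-\mu_a)+\E_Q[T\mid X]\,(\mu_\pi-R_P)
=\E_Q[T\mid X]\,(\mu_\pi^Q-R_P).
\end{align*}
Taking expectations and using \eqref{eq:id} proves the key identity.

\begin{lemma}[Two-Law Identity]\label{lem:two}
If $P,Q\in\M$ and $\psi_Q$ is integrable under both, then
\[
\E[\psi_Q]=0\qquad\text{and}\qquad \E_Q[\psi_Q]=\E_Q[T]\,(R_Q-R_P).
\]
\end{lemma}

For a tilt we have $\E_t[\psi_t]=\E[\psi_t]+t\,\E[\psi_th]$, so the lemma gives the exact formula
\begin{equation}\label{eq:secant}
\frac{R_t-R_P}{t}=\frac{\E[\psi_t\,h]}{\E_t[T]}\qquad(t\neq0).
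\end{equation}
Letting $t\to0$ on the right leads to the main theorem.

\begin{theorem}[Efficiency Bound of $R(\pi)$; Theorem 1 of \citealp{liu}]\label{thm:main}
Let Assumptions \ref{as1}--\ref{as2} hold. Then
\[
\varphi_R=\frac{\psi_P}{\E[T]}
=\frac{G}{1-q}\,\frac{1-s}{s}\left\{\frac{\pi A(Y-\mu_1)}{e_1}+\frac{(1-\pi)(1-A)(Y-\mu_0)}{1-e_1}\right\}
+\frac{1-G}{1-q}\,\{\mu_\pi-R(\pi)\}
\]
is the only gradient of $R(\pi)$, and hence its efficient influence function. The efficiency bound equals $\Var(\varphi_R)$.
\end{theorem}

Appendix~\ref{app:main} completes the proof in three short steps. It does not assume that $\Var(\varphi_R)$ is finite. If weak overlap or heavy tails make this variance infinite, the bound is infinite too.

Lemma~\ref{lem:two} is not confined to tilts. Recall that a submodel is \emph{differentiable in quadratic mean} with score $g$ if $\int\{(\sqrt{dP_t}-\sqrt{dP})/t-\tfrac12g\sqrt{dP}\}^2\to0$ as $t\to0$.

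\begin{prop}[General Submodels]\label{prop:qmd}
Let $\{P_t\}\subset\M$ be differentiable in quadratic mean at $P_0=P$ with score $g$, and suppose that $\E[\psi_t^2]+\E_t[\psi_t^2]$ stays bounded as $t\to0$. Then $dR_t/dt|_{t=0}=\E[\varphi_Rg]$.
\end{prop}

By Proposition~\ref{prop:qmd} (proved in Appendix~\ref{app:qmd}) and the Cauchy--Schwarz inequality, Theorem~\ref{thm:main} is unchanged when all these submodels are admitted. The moment condition holds, for example, if $p_0^t,p_1^t$ are uniformly bounded away from zero and $\E_t[GY^2+\mu_0^2+\mu_1^2]$ is bounded. It is therefore automatic under uniform overlap and bounded outcomes.

No proof can dispense with every such restriction on the submodels. If $t^{-2}$ is added to both potential outcomes with probability $|t|^3$, independently of everything else, then the squared Hellinger distance to $P$ is $O(|t|^3)$. The score is zero, and yet $R_t-R_P=|t|$. On the other hand, by uniqueness, no class of submodels containing the tilts can have a gradient other than $\varphi_R$.

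\subsection{Estimation of the Reward $R(\pi)$}
Consider $n$ independent observations, of which $n_1$ are from the source domain and $n_0$ from the target domain. They may be drawn from $P$, or drawn within each domain with $n_1=qn$ fixed. Given fitted functions $\hat s$, $\hat e_1=1-\hat e_0$ and $\hat\mu_a$, the estimator of \citet{liu} is
\[
\hat R_{\rm SE}(\pi)=\frac1{n_0}\sum_{i=1}^n\Big[G_i\,\hat w_{A_i}(X_i)\{Y_i-\hat\mu_{A_i}(X_i)\}+T_i\,\hat\mu_\pi(X_i)\Big],
\qquad \hat w_a=\frac{\pi_a(1-\hat s)}{\hat s\,\hat e_a}.
\]
We use cross-fitting. The sample, or each domain if the sizes are fixed, is split evenly into a fixed number of folds. The functions used on each fold are fitted on the other folds. Norms below are in $L^2(P)$.

\begin{theorem}[Efficiency of $\hat R_{\rm SE}(\pi)$]\label{thm:est}
Let Assumptions \ref{as1}--\ref{as2} hold. Suppose that $\Var(\varphi_R)<\infty$, that $\Var(Y\mid X,A,G=1)$ is bounded, and that $s,e_a,\hat s,\hat e_a\in[c,1]$ for a constant $c>0$. Suppose also that, on each fold and for $a=0,1$, the errors $\|\hat s-s\|$, $\|\hat e_1-e_1\|$ and $\|\hat\mu_a-\mu_a\|$ are $o_P(1)$, and
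\[
(\|\hat s-s\|+\|\hat e_1-e_1\|)\,\|\hat\mu_a-\mu_a\|=o_P(n^{-1/2}).
\]
Then $\sqrt n\{\hat R_{\rm SE}(\pi)-R(\pi)\}\xrightarrow{d}\mathcal N(0,\Var(\varphi_R))$.
\end{theorem}

Theorem~\ref{thm:est} (proved in Appendix~\ref{app:est}) shows that the bound is attained. Theorem 2 of \citet{liu} lists only the product rates, which are not sufficient on their own. For example, let $X$ be constant, $s=e_1=1/2$, $\pi=1$ and $Y(a)\sim\mathcal N(0,1)$, and take $\hat\mu_a=0$, $\hat s=1/2$ and $\hat e_1=1/4$. The products vanish, but the asymptotic variance is $16$ and the bound is $4$. The added conditions are the customary ones \citep{dml} and play no part in Theorem~\ref{thm:main}.

\subsection{Generalizing to the Entire Domain}
Formula \eqref{eq:id}, Lemma~\ref{lem:two} and the proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:qmd} use only that $T$ is a $\{0,1\}$-valued function of $G$ with positive mean. We may therefore take $T=1$. The reward becomes $V(\pi)$ and the weights become $\pi_a/(se_a)$, which gives the following result.

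\begin{theorem}[Efficiency Bound of $V(\pi)$; Theorem 4 of \citealp{liu}]
Let Assumptions \ref{as1}--\ref{as2} hold. Then $V(\pi)$ has efficient influence function
\[
\varphi_V=\frac{G\,\pi_A}{s\,e_A}\,(Y-\mu_A)+\mu_\pi-V(\pi)
\]
and efficiency bound $\Var(\varphi_V)$.
\end{theorem}

\section{Related Work}
\paragraph{Efficiency Under Covariate Shift.}
For constant policies, the influence functions above appear in the literature on transporting trial results \citep{dahabreh,zeng}. For general policies, \citet{uehara} obtain the bound with fixed sample sizes. They also show that it is unaffected by knowledge of the source covariate law and the propensity score. We follow the formulation of \citet{liu}. Their proofs are deferred to an appendix that is absent from the version available to us, so we compare our argument with the established methods.

\paragraph{Deriving Influence Functions.}
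The classical method factorizes the likelihood, describes the tangent space and differentiates under the integral \citep{hahn}. Point-mass and discrete-data calculations find the formula faster \citep{hines,kennedy}, but need a separate justification for continuous covariates, such as a smoothing limit \citep{ichimura} or a bound on a second-order remainder.

The shortest rigorous route we know uses tilts, a textbook device \citep[Section 25.3]{vdv}. It differentiates $\mu_a^t$ as a ratio of conditional expectations, dominates the difference quotients, applies the product and quotient rules to \eqref{eq:id}, and finally reweights to obtain a covariance with $h$. Our proof keeps the reweighting and replaces the other three steps by the inequality \eqref{eq:sandwich}.

For general submodels, \citet{chen} show that a Neyman orthogonal score yields a gradient. They use differentiability of the target and the nuisances along a dense class of submodels, an $L^2$ chain rule, and a Hellinger--Lipschitz approximation argument adapted from \citet{luedtke}. Their theorem covers many more functionals than ours. For the reward, Lemma~\ref{lem:two} makes all three ingredients unnecessary.

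\paragraph{Double Robustness.}
The score \eqref{eq:psi} is of the augmented weighting type introduced by \citet{rrz}. Each half of Lemma~\ref{lem:two} is one half of its familiar double robustness, and so is a special case of the product formulas for the bias in \citet{robins} and \citet{rotnitzky}. Closest in spirit is \citet[Section 3]{ying}, who evaluates a doubly robust function under two laws that share the target value and one nuisance, and deduces orthogonality to nuisance scores. We let the target and both nuisances vary at once, which yields the whole difference quotient \eqref{eq:secant}. We are not aware of an earlier proof of the bound along these lines.

\section{Conclusion}
Applying the two halves of double robustness at two different laws expresses the change in the reward exactly. The efficient influence function and the efficiency bound then follow from continuity of the weights, in the target domain and in the entire domain alike. No derivative of a regression, a propensity score or a sampling score is needed.

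\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $\varphi=\psi_P/\E[T]$ and $U=Gw_A(Y-\mu_A)$. Since $p_aw_a\le1$, we have $\E|U|\le2\sum_a\E|Y(a)|<\infty$. So $\varphi$ is integrable, and it has mean zero by Lemma~\ref{lem:two}.

\emph{Gradient.} Every tilt lies in $\M$ by Lemma~\ref{lem:tilt}. The weight $w_a^t$ is $\pi_a$ times a ratio of two conditional probabilities, so \eqref{eq:sandwich} gives
\[
|\psi_t-\psi_P|\le(\kappa_t^2-1)\,|U|.
\]
Hence $\psi_t$ is integrable under $P$ and $P_t$, and \eqref{eq:secant} holds. As $t\to0$ we have $\kappa_t\to1$ and $\E_t[T]\to\E[T]$, so the right side of \eqref{eq:secant} tends to $\E[\varphi h]$.

\emph{Uniqueness.} Let $\Delta$ be the difference of two gradients. Taking $h=\operatorname{sign}\Delta-\E[\operatorname{sign}\Delta]$ in \eqref{eq:grad} gives $0=\E[\Delta h]=\E|\Delta|$.

\emph{Bound.} By the Cauchy--Schwarz inequality, each Cram\'er--Rao bound $(\E[\varphi h])^2/\E[h^2]$ is at most $\E[\varphi^2]$. This settles the case $\varphi=0$. Otherwise, put $\varphi_k=\varphi\,\mathbf 1\{|\varphi|\le k\}$ and $h_k=\varphi_k-\E[\varphi_k]$. Then
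\begin{equation}\label{eq:trunc}
\E[\varphi h_k]=\E[\varphi_k^2]\ge\E[h_k^2].
\end{equation}
For large $k$ the middle term is positive, so $h_k\ne0$. The Cram\'er--Rao bound for $h_k$ is then at least $\E[\varphi_k^2]$, which increases to $\E[\varphi^2]$. \qed

\paragraph{Remark (known design).}
Let $\F=\sigma(G,GX,GA)$. Since $\E[\varphi_R\mid\F]=0$, relation \eqref{eq:trunc} also holds for $h_k=\varphi_k-\E[\varphi_k\mid\F]$. These tilts leave the law of $(G,GX,GA)$ unchanged. So the bound for $R(\pi)$ is the same, and $\varphi_R$ remains efficient, if $q$, the source covariate law or $e_1$ is known. The same is true when $n_1=qn$ is fixed. Tilting the two domains separately amounts to requiring $\E[h\mid G]=0$, and the information in the sample is again $n_1\E[h^2\mid G=1]+n_0\E[h^2\mid G=0]=n\E[h^2]$.

\subsection{Proof of Proposition~\ref{prop:qmd}}\label{app:qmd}
We factor a difference of densities through their square roots, as is standard for the mean of a fixed statistic \citep{bkrw}. It suffices to show that every sequence $t\to0$ has a subsequence along which the difference quotient has the stated limit. Fix a sequence and a probability measure $\lambda$ dominating $P$ and its laws $P_t$. Let $u^2$ and $u_t^2$ be their densities, with $u,u_t\ge0$. By Lemma~\ref{lem:two},
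\begin{equation}\label{eq:hell}
\E_t[T]\,\frac{R_t-R_P}{t}=\int F_t\,\frac{u_t-u}{t}\,d\lambda,\qquad F_t=\psi_t\,(u_t+u).
\end{equation}
By hypothesis, $F_t$ is bounded in $L^2(\lambda)$ and $(u_t-u)/t\to gu/2$ in $L^2(\lambda)$. The right side is therefore $\frac12\int F_t\,gu\,d\lambda+o(1)$.

Also $P_t\to P$ in total variation. So the densities of $P_t(X\in\cdot\,,T=1)$ and $P_t(X\in\cdot\,,G=1,A=a)$ with respect to the $X$-marginal of $\lambda$ converge in $L^1$. Pass to a subsequence along which these densities and $u_t$ converge almost everywhere. The weight $w_a^t$ is $\pi_a$ times the ratio of the two densities, and the limiting denominator is positive $P$-almost surely. Hence $F_t\to2\psi_Pu$ almost everywhere on $\{u>0\}$.

A sequence that is bounded in $L^2$ and converges almost everywhere converges weakly to the same limit. Thus \eqref{eq:hell} tends to $\E[\psi_Pg]$. Dividing by $\E_t[T]\to\E[T]$ completes the proof. \qed

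\subsection{Proof of Theorem~\ref{thm:est}}\label{app:est}
We follow the cross-fitting argument of \citet{dml}. Put $\hat\psi=G\hat w_A(Y-\hat\mu_A)+T(\hat\mu_\pi-R_P)$. Since $\sum_iT_i=n_0$, we have $\hat R_{\rm SE}(\pi)-R_P=n_0^{-1}\sum_i\hat\psi(O_i)$.

Fix a fold and condition on the others. Let $\delta_a=\hat\mu_a-\mu_a$ and $\gamma_a=\hat w_a-w_a$. The map $(s,e)\mapsto(1-s)/(se)$ is Lipschitz on $[c,1]^2$, so $\|\gamma_a\|=O(\|\hat s-s\|+\|\hat e_1-e_1\|)$. We can write
\[
\hat\psi-\psi_P=D-G\gamma_A\delta_A,\qquad D=G\gamma_A(Y-\mu_A)+T\delta_\pi-Gw_A\delta_A.
\]
Here $\E[D\mid X]=0$, because $p_aw_a=\pi_a\E[T\mid X]$. The weights and the conditional variances are bounded, so $\|D\|=O(\sum_a(\|\gamma_a\|+\|\delta_a\|))=o_P(1)$.

The sum of $D$ over the fold has variance $O(n\|D\|^2)$. Its mean is zero, or $O(\|D\|)$ from rounding the fold sizes when $n_1$ is fixed. By Chebyshev's inequality, this sum is $o_P(\sqrt n)$. Moreover, $\E|G\gamma_A\delta_A|\le\sum_a\|\gamma_a\|\,\|\delta_a\|=o_P(n^{-1/2})$, so the sum of $G\gamma_A\delta_A$ is $o_P(\sqrt n)$ by Markov's inequality. Adding the folds gives
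\[
\sqrt n\,\{\hat R_{\rm SE}(\pi)-R_P\}=\frac n{n_0}\Big\{\frac1{\sqrt n}\sum_{i=1}^n\psi_P(O_i)+o_P(1)\Big\}.
\]
Since $n_0/n\to1-q$ in probability, the central limit theorem gives the result. When $n_1$ is fixed, apply it in each domain separately, using $\E[\psi_P\mid G]=0$. \qed

\end{document}
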